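\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newcommand{\mc}{\mathcal}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\1}{\mathbb{I}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\vn}{\mathbf{n}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]

\begin{document}

\title[A uniform central limit theorem for cluster functionals]{A uniform Lindeberg central limit theorem for cluster functionals on stationary random fields, with necessary and sufficient conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
G\'omez-Garc\'ia showed that the finite-dimensional distributions of the empirical process of cluster functionals of a random field are asymptotically Gaussian when a dependence coefficient $T_\vn$ tends to zero. We prove weak convergence of the whole process, in every dimension, over possibly unbounded classes that satisfy a bracketing condition. Dependence is measured by decoupling a single block, and neighbouring blocks may remain correlated in the limit. In this setting the condition $T_\vn\to0$ is replaced by a law of large numbers for lagged products, which is necessary and sufficient for a Gaussian limit. For bounded classes we determine the exact balance between dependence and entropy. We apply the results to absolutely regular fields and to max-stable fields.
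\end{abstract}

\maketitle

\section{Introduction}

Many estimators for spatial extremes are sums, over the blocks of a large lattice, of a function of the few relevant values in each block. A limit theorem for finitely many such sums is often insufficient. To estimate the distribution function of a cluster statistic, or to use a threshold chosen from the data, one needs convergence that is uniform over an infinite class of functions.

We use the framework of G\'omez-Garc\'ia \cite{GG}. Let $X=(X_t)_{t\in\ZZ^d}$ be a strictly stationary field with values in a Euclidean space. The multi-index $\vn=(n_1,\dots,n_d)$ runs along a sequence whose coordinates all tend to infinity. The normalized observations are $X_{\vn,t}=L_\vn(X_t)$, for measurable maps $L_\vn$. A value is relevant if it lies in a given Borel set $A$ with $0\notin A$, and we put $v_\vn=\PP(X_{\vn,0}\in A)>0$. Given integers $r_1,\dots,r_d\ge1$ depending on $\vn$, set
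\[
B_j=\prod_{i=1}^d\{(j_i-1)r_i+1,\dots,j_ir_i\}\quad(j\in\ZZ^d),\qquad D=\prod_{i=1}^d\{1,\dots,\lfloor n_i/r_i\rfloor\}.
\]

The \textbf{core} $Y_j$ of the block $(X_{\vn,t})_{t\in B_j}$ is its smallest rectangular subarray containing all relevant entries, reindexed from $(1,\dots,1)$. If there is no relevant entry, $Y_j=0$. A \textbf{cluster functional} is a real measurable function $f$ of the core with $f(0)=0$. Write
\[
\lambda=n_1\cdots n_d\,v_\vn,\qquad \rho=r_1\cdots r_d\,v_\vn .
\]
The \textbf{empirical process} indexed by a class $\mc F$ of cluster functionals is
\[
Z_\vn(f)=\sum_{j\in D}W_j(f),\qquad W_j(f)=\lambda^{-1/2}\big(f(Y_j)-\EE f(Y_j)\big).
\]

The main theorem of \cite{GG} (see also \cite{GGC}) assumes a Lindeberg condition, convergence of the covariances within one block, and
\begin{equation}\label{T}
T_\vn(f):=\sum_{j\in D}\Big|\Cov\Big(e^{\im W_j(f)},\ e^{\im\sum_{j'\in D,\,j'>j}W_{j'}(f)}\Big)\Big|\longrightarrow0
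\end{equation}
for all $f$ in the linear span of $\mc F$. Here the order is lexicographic and $\Cov(U,V)=\EE UV-\EE U\,\EE V$. The conclusion is that the finite-dimensional distributions (\textbf{fidis}) of $Z_\vn$ have the same Gaussian limit as for independent blocks.

We measure dependence by numbers $\gamma_\vn(h)$. They say how often the block at lag $h$ must be changed in order to make the field independent of one block containing relevant values. Under a summability condition on these numbers we obtain three results.
\begin{itemize}
\item The fidis are asymptotically Gaussian \emph{if and only if} a lag-window estimator of the covariance is consistent (Theorem \ref{main}(a)). This covers \eqref{T}, and also blocks that stay correlated in the limit.
\item Under a bracketing condition the convergence holds in $\ell^\infty(\mc F)$ (Theorem \ref{main}(b)). The functionals may be unbounded, and no assumption ties the decay of the dependence to the number of blocks.
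\item For bounded classes we find exactly which decay rates suffice for a given entropy (Theorem \ref{sharp}). When the criterion fails, $\sup_{\mc F}|Z_\vn|$ can diverge although all hypotheses of \cite{GG} hold.
\end{itemize}
Our summability condition is an additional assumption and does not follow from \eqref{T}. The third result shows that an assumption of this strength is needed for uniform convergence.

For time series, uniform limit theorems for cluster functionals are due to Drees and Rootz\'en \cite{DR}; see also \cite{DG,DN,CK}. For ordinary empirical processes, Ossiander's bracketing theorem \cite{Oss} was extended to absolutely regular sequences by Doukhan, Massart and Rio \cite{DMR}, and recently to geometrically strongly mixing sequences \cite{DKMW}. The proofs in \cite{DR,DMR} replace all well-separated blocks by independent ones at once. On a lattice this calls for absolute regularity between large sets, which is restrictive \cite{Bra}. Mixing conditions that separate a few sites from the rest of the field are known to give central limit theorems for one function \cite{Bol,Ded}, and uniform bounds for Vapnik--Chervonenkis classes have been studied under Dobrushin's condition \cite{Dob}. We know of no published bracketing theorem for random fields in which only one site or block is decoupled.

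Several ingredients are borrowed. The coupling is of the kind used in Stein's method \cite{BHJ,CR}, and smooth maxima were combined with that method in \cite{Cha,CCK}. Our norm is modelled on that of \cite{DMR}, and the chaining is Ossiander's. The criterion for a Gaussian limit is an analogue of Raikov's theorem for independent arrays \cite{GK}; for a fixed field, a random limiting variance already appears in \cite{Ded}. The main new step is the maximal inequality of Lemma \ref{max}.

Section \ref{Res} contains three lemmas, the central limit theorem and the proof of its optimality. Section \ref{appli} treats absolutely regular and max-stable fields.

\section{Results}\label{Res}

We often omit the index $\vn$, and $|h|$ denotes the maximum norm on $\ZZ^d$. Let $\nu_\vn=\rho^{-1}\PP(Y_0\in\cdot\,,\ Y_0\ne0)$. This measure has mass at most $1$, and $\EE f(Y_0)=\rho\,\nu_\vn(f)$ for cluster functionals. Note that $\rho\,\#D\le\lambda$. We begin with the assumptions of \cite{GG}.
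\begin{itemize}
\item[\textbf{(Bas)}] $r_i=o(n_i)$ for each $i$, $\ \rho\to\tau<\infty$ and $\lambda\to\infty$.
\item[\textbf{(Lin)}] $\limsup_\vn\nu_\vn(f^2)<\infty$, and $\nu_\vn(f^2\1\{|f|>\epsilon\sqrt\lambda\})\to0$ for every $\epsilon>0$.
\item[\textbf{(Cov)}] $\rho^{-1}\Cov(f(Y_0),g(Y_0))\to c_0(f,g)$ for all $f,g\in\mc F$.
\end{itemize}
We have written (Lin) without centering. Under (Cov) with $\tau<1$ it is equivalent to the centered form in \cite{GG}, because $\Var f(Y_0)\ge(1-\rho)\EE f(Y_0)^2$, so that $\nu_\vn(f^2)$ and $\EE f(Y_0)$ are bounded.

For each $\vn$, fix a field $Y^*=(Y_h^*)_{h\in\ZZ^d}$, on an extension of the probability space, that has the law of $Y=(Y_h)_{h\in\ZZ^d}$ and is independent of the single core $Y_0$. Any such field may be used. Define
\[
\gamma_\vn(h)=\rho^{-1}\,\PP(Y_0\ne0,\ Y_h\ne Y_h^*)\in[0,1].
\]
Let $Q_f(u)=\inf\{x\ge0:\nu_\vn(|f|>x)\le u\}$. With the convention $\infty\cdot0=0$,
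\begin{equation}\label{var}
\int_0^{x}Q_f^2(u)\,du=\inf_{s\in[0,\infty]}\big\{sx+\nu_\vn((f^2-s)_+)\big\}.
\end{equation}
Our dependence assumption on a functional $f$ is the following.
\begin{itemize}
\item[\textbf{(Dep)}] $\displaystyle\lim_{q\to\infty}\limsup_\vn R_{\vn,q}(f)=0$, where $\displaystyle R_{\vn,q}(f)=\sum_{|h|>q}\int_0^{\gamma_\vn(h)}Q_f^2(u)\,du$.
\end{itemize}
Both (Lin) and, by \eqref{var}, (Dep) pass to linear combinations and to functionals of smaller absolute value.

For a family $\mc U$ of cluster functionals put
\[
\sigma_\vn^2(\mc U)=\inf_{(s_h)}\Big\{\sum_{h\in\ZZ^d}s_h\gamma_\vn(h)+\sup_{\Delta\in\mc U}\nu_\vn\big(\Phi(\Delta)\big)\Big\},\qquad \Phi(x)=\sum_{h\in\ZZ^d}(x^2-s_h)_+ ,
\]
where the infimum is over all thresholds $s_h\in[0,\infty]$ with $s_0=0$. A \textbf{width} of a subset of $\mc F$ is a cluster functional $\Delta$ such that $|f-g|\le\Delta$ for all $f,g$ in the subset. Let $N_\vn(\epsilon)$ be the least $N$ such that $\mc F$ can be split into $N$ parts with widths satisfying $\sigma_\vn(\{\Delta_1,\dots,\Delta_N\})<\epsilon$. The usual bracketing number $N_{\vn,p}(\epsilon)$ is defined in the same way with the requirement $\max_i\nu_\vn(\Delta_i^p)\le\epsilon^p$.
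\begin{itemize}
\item[\textbf{(Env)}] There is a cluster functional $F\ge\sup_{f\in\mc F}|f|$ satisfying (Lin) and (Dep).
\item[\textbf{(Ent)}] $\displaystyle\lim_{\delta\to0}\limsup_\vn\int_0^\delta\sqrt{\log N_\vn(\epsilon)}\,d\epsilon=0$.
\item[\textbf{(Con)}] $\mc F$ is totally bounded for a semimetric $\varrho$ such that
\[
\lim_{\delta\to0}\limsup_\vn\sup_{\varrho(f,g)<\delta}\nu_\vn((f-g)^2)=0 .
\]
\end{itemize}
Finally, here is the condition that replaces \eqref{T}. It involves a function $c:\mc F^2\to\RR$ and the lag-window estimator
\[
V_{\vn,q}(f,g)=\sum_{j,j'\in D,\ |j-j'|\le q}W_j(f)W_{j'}(g).
\]
\begin{itemize}
\item[\textbf{(Var)}] $\displaystyle\lim_{q\to\infty}\limsup_\vn\PP\big(|V_{\vn,q}(f,g)-c(f,g)|>\epsilon\big)=0$ for all $\epsilon>0$ and $f,g\in\mc F$.
\end{itemize}

We record some consequences of the coupling. By stationarity, for each $j$ there is a field $Y^{(j)}$ such that $(Y_{j+h},Y^{(j)}_{j+h})_h$ has the law of $(Y_h,Y_h^*)_h$. If $\Psi$ is a function of $Y$, we write $\Psi^{(j)}$ for the same function of $Y^{(j)}$. Since $Y^{(j)}$ is a copy of $Y$ independent of $Y_j$,
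\begin{equation}\label{stein}
\Cov(g(Y_j),\Psi)=\EE\big[g(Y_j)(\Psi-\Psi^{(j)})\big].
\end{equation}
The event $\mc D_{j,h}=\{Y_j\ne0,\ Y_{j+h}\ne Y^{(j)}_{j+h}\}$ has probability $\rho\gamma_\vn(h)$. By \eqref{var}, every variable $U$ with the law of $Y_0$ satisfies
\begin{equation}\label{HL}
\EE\big[f(U)^2\1_{\mc D_{j,h}}\big]\le\rho\int_0^{\gamma_\vn(h)}Q_f^2(u)\,du .
\end{equation}
The Cauchy--Schwarz inequality and \eqref{stein} then give
\begin{gather}
\frac1\lambda\sum_{j,j'\in D,\ |j-j'|>q}\EE\big|f(Y_j)\big(f(Y_{j'})-f(Y^{(j)}_{j'})\big)\big|\le2R_{\vn,q}(f),\label{far}\\
\Var Z_\vn(f)\le(2q+1)^d\,\nu_\vn(f^2)+2R_{\vn,q}(f).\label{varZ}
\end{gather}

\begin{lem}[Maximal inequality]\label{max}
There is a universal constant $K$ with the following property. Let $\mc U$ be a family of nonnegative cluster functionals with $\sigma_\vn(\mc U)<a$, and let $H>0$. Then there is $b\in[0,\infty)$ such that:
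\begin{enumerate}
\item[(i)] $\sqrt\lambda\,\nu_\vn(\Delta\1\{\Delta>b\})\le a\sqrt H$ for every $\Delta\in\mc U$;
\item[(ii)] if $\mc G$ is a family of cluster functionals with $\log(2\#\mc G)\le H$, and each $g\in\mc G$ satisfies $|g|\le\Delta\wedge b$ for some $\Delta\in\mc U$, then
\[
\EE\max_{g\in\mc G}|Z_\vn(g)|\le Ka\sqrt H .
\]
\end{enumerate}
\end{lem}

\begin{proof}
Choose thresholds such that $\sum_hs_h\gamma_\vn(h)\le a^2$ and $\nu_\vn(\Phi(\Delta))\le a^2$ for all $\Delta\in\mc U$. Put
\[
\theta=a^{-1}\sqrt{H/\lambda},\qquad q(x)=\#\{h:s_h<x^2\},\qquad b_*=\sup\{x>0:\theta xq(x)\le1\},
\]
with $\sup\emptyset=0$. Since $s_0=0$, we have $b_*\le1/\theta$. Let $b=2b_*$. For $x>b$ we have $\Phi(x)\ge\frac34x^2q(x/2)\ge x/\theta$. Hence $\nu_\vn(\Delta\1\{\Delta>b\})\le\theta a^2$, which is (i).

For (ii) we may assume $b_*>0$. The function $q$ is left-continuous, so $\theta b_*q(b_*)\le1$. Replace $\mc G$ by $\{\pm g/2:g\in\mc G\}$. Now $\log\#\mc G\le H$, and every $g\in\mc G$ satisfies $|g|\le b_*$ and $\nu_\vn(\Phi(g))\le a^2$. Let $S(g)=\sqrt\lambda\,Z_\vn(g)$. Let $\pi$ be the random probability on $\mc G$ with weights proportional to $e^{\theta S(g)}$, and write $\pi[\,\cdot\,]$ for the average over $g$. The entropy of $\pi$ is at most $H$, so
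\begin{equation}\label{gibbs}
\max_gS(g)\le\theta^{-1}\log\sum_ge^{\theta S(g)}\le\pi[S(g)]+H/\theta .
\end{equation}
By \eqref{stein},
\begin{equation}\label{piS}
\EE\,\pi[S(g)]=\sum_{j\in D}\EE\big(\pi[g(Y_j)]-\pi^{(j)}[g(Y_j)]\big).
\end{equation}
The $j$th integrand vanishes when $Y_j=0$.

Let $I_j$ be the random set of those $h$ for which $j+h\in D$ and $\mc D_{j,h}$ occurs. Then $\EE\sum_{h\in I_j}s_h\le\rho a^2$. On the event $\Omega_j=\{\theta b_*\#I_j>2\}$, more than $1/(\theta b_*)$ elements of $I_j$ have $s_h\ge b_*^2$. Markov's inequality gives
\begin{equation}\label{bad}
\PP(\Omega_j)\le\theta\rho a^2/b_* .
\end{equation}
The events $\Omega_j$ therefore contribute at most $2\theta\lambda a^2$ to \eqref{piS}.

On $\{Y_j\ne0\}\setminus\Omega_j$, the difference
\[
S(g)-S^{(j)}(g)=\sum_{h\in I_j}\big(g(Y_{j+h})-g(Y_{j+h}^{(j)})\big)
\]
is at most $4/\theta$ in absolute value. For $0\le x\le1$ let $\pi_x$ be defined like $\pi$, with $xS+(1-x)S^{(j)}$ in place of $S$. On this event,
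\begin{equation}\label{ratio}
\pi_x\le e^8\pi\qquad\text{and}\qquad\pi_x\le e^8\pi^{(j)} .
\end{equation}
The derivative of $x\mapsto\pi_x[g(Y_j)]$ is $\theta$ times the $\pi_x$-covariance of $g(Y_j)$ and $S(g)-S^{(j)}(g)$. Expand the latter as above, bound each covariance by half the sum of the second moments, and use \eqref{ratio}. The $j$th integrand in \eqref{piS} is then at most
\[
e^8\theta\sum_{h\in I_j}\Big(\pi[g(Y_j)^2]+\tfrac12\pi[g(Y_{j+h})^2]+\tfrac12\pi^{(j)}[g(Y^{(j)}_{j+h})^2]\Big).
\]
Apply $g^2\le s_h+(g^2-s_h)_+$ to each term. In the positive parts, extend the sum to all $h$ with $j+h\in D$. Since $(\pi^{(j)},Y^{(j)})$ has the law of $(\pi,Y)$, summing over $j$ yields
\begin{equation}\label{M}
\EE\,\pi[S(g)]\le2\theta\lambda a^2+2e^8\theta(\lambda a^2+M),\qquad M:=\sum_{j\in D}\EE\,\pi[\Phi(g(Y_j))].
\end{equation}

To bound $M$ we use the coupling a second time. We have $\Phi(0)=0$ and $\Phi(g)\le q(b_*)b_*^2\le b_*/\theta$. On $\{Y_j\neq0\}\setminus\Omega_j$ we have $\pi\le e^8\pi^{(j)}$, and $\pi^{(j)}$ is independent of $Y_j$. Together with \eqref{bad} this gives
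\[
\EE\,\pi[\Phi(g(Y_j))]\le e^8\rho a^2+(b_*/\theta)\PP(\Omega_j)\le(e^8+1)\rho a^2 .
\]
Thus $M\le(e^8+1)\lambda a^2$. As $\theta\lambda a^2=H/\theta=a\sqrt{\lambda H}$, (ii) follows from \eqref{gibbs} and \eqref{M}.
\end{proof}

\begin{lem}[Chaining]\label{chain}
Assume \textup{(Env)} and \textup{(Ent)}, and fix $k_0\in\NN$. There are maps $P=P_\vn:\mc F\to\mc F$, taking $O(1)$ values as $\vn\to\infty$, such that
\[
\limsup_\vn\EE^*\sup_{f\in\mc F}|Z_\vn(f-Pf)|\le K'\limsup_\vn\int_0^{2^{-k_0}}\sqrt{\log 2N_\vn(\epsilon)}\,d\epsilon ,
\]
where $K'$ is universal and $\EE^*$ denotes outer expectation.
\end{lem}

\begin{proof}
By (Ent) and monotonicity, the numbers $N_k=N_\vn(2^{-k})$ are all finite for large $\vn$, and each of them is $O(1)$. For $k\ge k_0$ take a partition realizing $N_k$. Let $\Delta_kf$ be the width of the part containing $f$; we may assume $\Delta_kf\le2F$. A cell of level $k$ is a nonempty intersection of parts of levels $k_0,\dots,k$. Choose an element in each cell, and let $P_kf$ be the one chosen in the cell of $f$. Put $P=P_{k_0}$ and $H_k=\sum_{l=k_0}^{k+1}\log 2N_l$. Let $b_k$ be the number given by Lemma \ref{max} for the widths of level $k$, with $a=2^{-k}$ and $H=H_k$.

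Fix $k_1>k_0$. For a core $y$, let $L=L(f,y)$ be the first $k\in[k_0,k_1)$ with $\Delta_kf(y)>b_k$, and let $L=k_1$ if there is none. Then
\[
f-Pf=\sum_{k=k_0+1}^{k_1}(P_kf-P_{k-1}f)\1\{L\ge k\}+\sum_{k=k_0}^{k_1}(f-P_kf)\1\{L=k\}.
\]
The $k$th term of the second sum is bounded in absolute value by
\[
e_k=\1\{L=k\}\min_{k_0\le l\le k}\Delta_lf .
\]
Moreover, $|g|\le e$ implies $|Z_\vn(g)|\le|Z_\vn(e)|+2\sqrt\lambda\,\nu_\vn(e)$.

For $k>k_0$, both $e_k$ and the $k$th term of the first sum depend on $f$ only through its cell of level $k$, and both are bounded by $\Delta_{k-1}f\wedge b_{k-1}$. Lemma \ref{max}(ii), at level $k-1$, applies to each of these two families. Lemma \ref{max}(i) gives $\sqrt\lambda\,\nu_\vn(e_k)\le2^{-k}\sqrt{H_k}$ for $k<k_1$. Also $\nu_\vn(e_{k_1})\le\nu_\vn(e_{k_1}^2)^{1/2}\le2^{-k_1}$, because $\Phi(x)\ge x^2$. Letting $k_1\to\infty$, we obtain
\[
\EE^*\sup_f|Z_\vn(f-Pf)|\le(2K+2)\sum_{k\ge k_0}2^{-k}\sqrt{H_k}+\EE\max_f|Z_\vn(e_{k_0})| .
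\]
The series is at most $4\sum_{l\ge k_0}2^{-l}\sqrt{\log2N_l}\le8\int_0^{2^{-k_0}}\sqrt{\log2N_\vn(\epsilon)}\,d\epsilon$.

There are $O(1)$ functions $e_{k_0}$. For every $\epsilon>0$ each of them satisfies
\[
\nu_\vn(e_{k_0}^2)\le\epsilon\,2^{-k_0}\sqrt{H_{k_0}}+\nu_\vn\big(4F^2\1\{2F>\epsilon\sqrt\lambda\}\big).
\]
Hence $\max_f\nu_\vn(e_{k_0}^2)\to0$. Since $R_{\vn,q}(e_{k_0})\le4R_{\vn,q}(F)$, \eqref{varZ} and (Env) show that $\EE\max_f|Z_\vn(e_{k_0})|\to0$.
\end{proof}

The next lemma takes the place of the dependent Lindeberg lemma of \cite{BDLR,GG}.

\begin{lem}[Lindeberg lemma with a random variance]\label{raikov}
Let $f$ satisfy \textup{(Lin)} and \textup{(Dep)}, and write $V_{\vn,q}=V_{\vn,q}(f,f)$. For all $\eta>0$ and $s\in\RR$,
\begin{gather*}
\lim_{q\to\infty}\limsup_\vn\PP(V_{\vn,q}\le-\eta)=0,\\
\lim_{q\to\infty}\limsup_\vn\big|\EE e^{\im sZ_\vn(f)}-\EE e^{-s^2(V_{\vn,q})_+/2}\big|=0 .
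\end{gather*}
\end{lem}

\begin{proof}
Choose $\epsilon_\vn\to0$ such that $f''=f\1\{|f|>\epsilon_\vn\sqrt\lambda\}$ satisfies $\nu_\vn(f''^2)\to0$. Then $Z_\vn(f'')\to0$ in $L^2$ by \eqref{varZ}. Also $\EE|V_{\vn,q}(g,g')|\le(2q+1)^d(\nu_\vn(g^2)\nu_\vn(g'^2))^{1/2}$ for all $g,g'$. We may therefore replace $f$ by $f-f''$, and assume $|f|\le\epsilon_\vn\sqrt\lambda$.

Fix $q$, and write $Z=Z_\vn(f)$, $V=V_{\vn,q}$, $W_j=W_j(f)$ and $\bar R_q=\limsup_\vn R_{\vn,q}(f)$. Set
\[
\xi_j=f(Y_j)/\sqrt\lambda,\qquad\delta_{jj'}=W_{j'}-W_{j'}^{(j)},\qquad A_j=\sum_{j'\in D}|\delta_{jj'}|,\qquad\alpha_j=1\wedge A_j .
\]
Then $|Z-Z^{(j)}|\le A_j$ and $|V-V^{(j)}|\le4(2q+1)^d\epsilon_\vn A_j$. We claim that
\begin{equation}\label{three}
\sum_{j\in D}\EE|\xi_j|A_j=O(1),\qquad\sum_{j\in D}\EE\xi_j^2\alpha_j^2\to0,\qquad\sum_{j\in D}\EE|\xi_j|A_j\alpha_j\to0 .
\end{equation}
For any $q'$, \eqref{far} bounds the first sum by $2(2q'+1)^d\nu_\vn(f^2)+2R_{\vn,q'}(f)$. On $\{\xi_j\ne0\}$ we have $\alpha_j^2\le2\epsilon_\vn\sum_h\1_{\mc D_{j,h}}$. So \eqref{HL} bounds the second sum by $2\epsilon_\vn((2q'+1)^d\nu_\vn(f^2)+R_{\vn,q'}(f))$. In the third sum, expand $A_j$. The terms with $|j-j'|\le q'$ contribute $o(1)$, by the Cauchy--Schwarz inequality and the second assertion. The others contribute at most $2R_{\vn,q'}(f)$. Letting $q'\to\infty$ proves \eqref{three}.

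Let $\varphi:\RR\to\mathbb C$ be bounded with two bounded derivatives, let $\psi$ be bounded and Lipschitz, and put $\Psi=\varphi'(Z)\psi(V)$. We have $|\Psi-\Psi^{(j)}|=O(\alpha_j)$ and, by Taylor's formula,
\[
\varphi(Z)\psi(V)-\varphi(Z^{(j)})\psi(V^{(j)})=\Psi\sum_{j'\in D}\delta_{jj'}+O(A_j\alpha_j+\epsilon_\vn A_j).
\]
The implied constants depend only on $q,\varphi,\psi$ and $\sup_\vn\epsilon_\vn$. By \eqref{stein} and \eqref{three},
\begin{align*}
\EE[Z\varphi(Z)\psi(V)]&=\sum_{j,j'}\EE[\xi_j\delta_{jj'}\Psi]+o(1),\\
\EE[V\Psi]&=\sum_{|j-j'|\le q}\EE[\xi_j\delta_{jj'}\Psi]+\sum_{|j-j'|\le q}\EE\big[\xi_jW_{j'}^{(j)}(\Psi-\Psi^{(j)})\big].
\end{align*}
The last sum is $o(1)$, by the Cauchy--Schwarz inequality and \eqref{three}. Subtracting and using \eqref{far}, we get
\begin{equation}\label{key}
\limsup_\vn\big|\EE\big[(Z\varphi(Z)-V\varphi'(Z))\psi(V)\big]\big|\le2\|\varphi'\|_\infty\|\psi\|_\infty\bar R_q .
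\end{equation}

Take first $\varphi(z)=M\tanh(z/M)$ and $\psi(v)=1\wedge((-v)_+/\eta)$. The integrand in \eqref{key} is nonnegative, and it is at least $\eta/3$ on $\{V\le-\eta,\ |Z|\le M\}$. The variables $Z$ are tight by \eqref{varZ}. Letting $M\to\infty$ gives $\limsup_\vn\PP(V\le-\eta)\le6\bar R_q/\eta$, which proves the first assertion.

For the second we may assume $s>0$. For $0\le x\le s$ put
\[
\psi_x(v)=e^{-(s^2-x^2)v/2}\big(1\wedge(v+2)_+\big),\qquad\Lambda(x)=\EE[e^{\im xZ}\psi_x(V)] .
\]
Then $\Lambda'(x)=\im\,\EE[(Z-\im xV)e^{\im xZ}\psi_x(V)]$, which is bounded uniformly in $x$ and in large $\vn$. Apply \eqref{key} with $\varphi(z)=e^{\im xz}$ and integrate over $x$. Fatou's lemma gives $\limsup_\vn|\Lambda(s)-\Lambda(0)|\le s^2e^{s^2}\bar R_q$. The functions $\psi_s$ and $\psi_0$ are bounded and continuous, and on $[0,\infty)$ they equal $1$ and $e^{-s^2v/2}$. The second assertion now follows from the first.
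\end{proof}

\begin{thm}[Uniform CLT for cluster functionals on random fields]\label{main}
Assume \textup{(Bas)}, and let every $f\in\mc F$ satisfy \textup{(Lin)} and \textup{(Dep)}.
\begin{enumerate}
\item[(a)] The fidis of $Z_\vn$ converge to those of a centered Gaussian process with covariance $c$ if and only if \textup{(Var)} holds.
\item[(b)] Assume also \textup{(Env)}, \textup{(Ent)} and \textup{(Con)}. Then $Z_\vn$ is asymptotically tight in $\ell^\infty(\mc F)$. It converges weakly in $\ell^\infty(\mc F)$ to a tight centered Gaussian process with covariance $c$ if and only if \textup{(Var)} holds.
\item[(c)] Conditions \textup{(Cov)} and \eqref{T} imply \textup{(Var)} with $c=c_0$. Condition \eqref{T} holds if $R_{\vn,0}(f)\to0$ for every $f\in\mc F$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Limits of $V_{\vn,q}$ are understood in the iterated sense of (Var). Let $f=\sum_ia_if_i$ with $f_i\in\mc F$, and put $c_f=\sum_{i,l}a_ia_lc(f_i,f_l)$. Under (Var), $V_{\vn,q}(f,f)\to c_f$. Lemma \ref{raikov} shows that $c_f\ge0$ and that $Z_\vn(f)$ converges in law to $\mc N(0,c_f)$. The Cram\'er--Wold device gives convergence of the fidis.

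Conversely, suppose that $Z_\vn(f)$ converges in law to $\mc N(0,c_f)$, and write $V=V_{\vn,q}(f,f)$. By Lemma \ref{raikov}, $\EE e^{-xV_+}\to e^{-xc_f}$ for $x=1,2$. Hence $\EE(e^{-V_+}-e^{-c_f})^2\to0$. The negative part of $V$ tends to zero in probability, so $V\to c_f$ in probability. Polarization gives (Var).

(b) Fix $k_0$ and $\delta>0$, and take $P$ from Lemma \ref{chain}. For each value of $(Pf,Pg)$ attained by a pair with $\varrho(f,g)<\delta$, select one such pair $(f',g')$. There are $O(1)$ selected pairs, with a bound independent of $\delta$, and
\[
\sup_{\varrho(f,g)<\delta}|Z_\vn(f-g)|\le4\sup_f|Z_\vn(f-Pf)|+\sum_{(f',g')}|Z_\vn(f'-g')| .
\]
By \eqref{varZ}, $\Var Z_\vn(f'-g')\le(2q+1)^d\nu_\vn((f'-g')^2)+8R_{\vn,q}(F)$. Take outer expectations, and let successively $\vn\to\infty$, $\delta\to0$, $q\to\infty$ and $k_0\to\infty$. This shows that $Z_\vn$ is asymptotically $\varrho$-equicontinuous in probability. Its marginals are tight by \eqref{varZ}, and $(\mc F,\varrho)$ is totally bounded. These three properties give asymptotic tightness, under which weak convergence is equivalent to convergence of the fidis \cite[Theorems 1.5.4 and 1.5.7]{VW}. Now apply (a).

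(c) Let $f$ be in the span of $\mc F$. Telescoping gives $|\EE e^{\im Z_\vn(f)}-\prod_{j\in D}\EE e^{\im W_j(f)}|\le T_\vn(f)$. Since $\rho\,\#D/\lambda\to1$, the Lindeberg--Feller theorem yields convergence of the fidis with covariance $c_0$; this is the theorem of \cite{GG}. Then (Var) follows from (a). Finally, \eqref{stein} with $g=e^{\im f/\sqrt\lambda}-1$ and \eqref{far} give $T_\vn(f)\le2R_{\vn,0}(f)$, and the property $R_{\vn,0}(f)\to0$ passes to linear combinations.
\end{proof}

\begin{rmk}\label{Lp}
The hypotheses have a simple form in $L^p$. Let $p>2$, let $F$ be an envelope of $\mc F$ such that $F^p$ is uniformly integrable under the measures $\nu_\vn$, and suppose that
\begin{equation}\label{Lpcond}
\Gamma:=\sup_\vn\sum_h|h|^{2d/(p-2)}\gamma_\vn(h)<\infty,\qquad\int_0^1\sup_\vn\sqrt{\log N_{\vn,p}(\epsilon)}\,d\epsilon<\infty .
\end{equation}
Then, under (Bas), conditions (Env) and (Ent) hold.

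Indeed, the thresholds $s_h=\epsilon^2|h|^{2d/(p-2)}$ give $\Phi(x)\le3^d(x^2+\epsilon^{2-p}|x|^p)$. Widths with $\nu_\vn(\Delta^p)\le\epsilon^p$ thus form a family with $\sigma_\vn^2\le(\Gamma+2\cdot3^d)\epsilon^2$, and (Ent) follows. The same thresholds in \eqref{var} give
\[
R_{\vn,q}(F)\le\epsilon^2\Gamma+\nu_\vn\big(\Phi(F)\1\{F>\epsilon q^{d/(p-2)}\}\big).
\]
Letting $q\to\infty$ and then $\epsilon\to0$ yields (Dep). Condition (Lin) follows from uniform integrability.
\end{rmk}

\begin{rmk}
If $\gamma_\vn(h)=0$ for $|h|>q$, with $q$ fixed, then $\sigma_\vn(\mc U)$ is comparable to $\sup_{\mc U}\nu_\vn(\Delta^2)^{1/2}$, and (Ent) is Ossiander's condition. For a single function, $\sigma_\vn^2(\{f\})=\nu_\vn(f^2)+R_{\vn,0}(f)$ is the analogue of the squared norm of \cite{DMR}. We require common thresholds for all widths of a given level, which \cite{DMR} does not. So for $d=1$ we do not claim to recover the most general statement of \cite{DMR}, or that of \cite{DR}.
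\end{rmk}

We now turn to optimality. Let $w:[0,\infty)\to[1,\infty)$ be nondecreasing. Let $\eta=(\eta_k)_{k\ge0}$ satisfy $\eta_0=1$ and $0<\eta_{k+1}\le\vartheta\eta_k$ for some $\vartheta<2^{-1/2}$. We say that a field and a class $\mc F$ are of \textbf{type $(w,\eta)$} if (Bas) and (Con) hold, $|f|\le1$ for all $f\in\mc F$, and there is a constant $C$ with
\[
\sum_{h\ne0}w(|h|)\gamma_\vn(h)\le C,\qquad\log N_{\vn,2}(\eta_k)\le C2^k\qquad\text{for all }\vn,k .
\]
The balance between $w$ and $\eta$ is expressed by a numerical condition.
\begin{itemize}
\item[\textbf{(Bal)}] For every sequence of reals $\ell_k\ge0$,
\[
\sum_k\eta_k^2\,\ell_k^d\,w(\ell_k)<\infty\quad\Longrightarrow\quad\sum_k2^{k/2}\eta_k\,\ell_k^{d/2}<\infty .
\]
\end{itemize}

\begin{thm}[Exact balance between dependence and entropy]\label{sharp}\leavevmode
\begin{enumerate}
\item[(a)] If \textup{(Bal)} holds, then every field and class of type $(w,\eta)$ satisfy \textup{(Env)} and \textup{(Ent)}, so that Theorem \ref{main}(b) applies.
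\item[(b)] Suppose that \textup{(Bal)} fails. Take any $r_1,\dots,r_d$ and $v_\vn$ satisfying \textup{(Bas)} with $\rho\le1$ and $\tau=0$. Then there are a field and a countable class of type $(w,\eta)$ for which \textup{(Lin)}, \textup{(Cov)} and \eqref{T} hold and $\sum_{h\ne0}w(|h|)\gamma_\vn(h)\to0$, but $\sup_{f\in\mc F}|Z_\vn(f)|\to\infty$ in probability.
\end{enumerate}
\end{thm}

\begin{proof}
We call the two series in (Bal) the cost and the gain of $(\ell_k)$.

(a) The function $w$ is unbounded, since otherwise $\ell_k^d=2^{-k}\eta_k^{-2}$ would violate (Bal). For $F(y)=\1\{y\ne0\}$ we have $R_{\vn,q}(F)\le C/w(q)$, so (Env) holds.

Next, the gain converges uniformly over all sequences of cost at most $C$. If not, there are $\epsilon>0$ and disjoint finite intervals $J_1,J_2,\dots$, each carrying a sequence of cost at most $C$ and gain at least $\epsilon$. Multiply the sequence on $J_i$ by $i^{-2/d}$, and put zeros elsewhere. The result has cost at most $C\sum_i i^{-2}$ and gain at least $\epsilon\sum_i i^{-1}$, contradicting (Bal).

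Fix $\vn$. For $l\ge0$ let $G_l=\{h\ne0:\eta_{l+1}^2<\gamma_\vn(h)\le\eta_l^2\}$ and $m_l=\sum_{h\in G_l}\gamma_\vn(h)$. Define $\ell_l$ by $(3\ell_l)^d\eta_l^2=m_l/2$. At most $(3\ell_l)^d$ points $h\ne0$ have $|h|<\ell_l$, so at least half of $m_l$ comes from points with $|h|\ge\ell_l$. Thus $\sum_lm_lw(\ell_l)\le2C$, and $(\ell_l)$ has cost at most $C$. The numbers $x_l=2^{l/2}\sqrt{m_l}$ are a constant multiple of the terms of its gain. Hence $\sum_lx_l$ converges uniformly in $\vn$. Also $x_l\le2^{l/2}\sqrt C$.

Take a partition realizing $N_{\vn,2}(\eta_k)$, with widths at most $2$. Put $s_h=0$ on $\{0\}\cup\bigcup_{l<k}G_l$ and $s_h=4$ elsewhere. Since $\#G_l\le m_l/\eta_{l+1}^2$, the family of widths has $\sigma_\vn$ at most
\[
\epsilon_k:=\eta_k+\sum_{l<k}\vartheta^{k-l-1}\sqrt{m_l}+2\sum_{l\ge k}\sqrt{m_l}.
\]
With $\omega=\max(\sqrt2\,\vartheta,2^{-1/2})<1$ we have $2^{k/2}\epsilon_k\le\omega^k+2\sum_l\omega^{|k-l|}x_l$. Therefore $\sum_k2^{k/2}\epsilon_k$ converges uniformly in $\vn$. As $\log N_\vn(\epsilon)\le C2^k$ for $\epsilon>\epsilon_k$, we have for every $k_0$
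\[
\int_0^\delta\sqrt{\log N_\vn(\epsilon)}\,d\epsilon\le\sqrt C\Big(2^{k_0/2}\delta+\sum_{k\ge k_0}2^{(k+1)/2}\epsilon_k\Big).
\]
Letting $\delta\to0$ and then $k_0\to\infty$ proves (Ent).

(b) Take $(\ell_k)$ with finite cost and infinite gain. Since $\sum_k2^{k/2}\eta_k<\infty$, we may replace $\ell_k$ by $1\vee\lfloor\ell_k\rfloor$. An integer $i$ with $2^k\le i<2^{k+1}$ is said to have level $k$, and we give it mass $p_i=2^{-k}(\eta_k^2-\eta_{k+1}^2)$. Then $\sum_ip_i=1$ and $2^{-k-1}\eta_k^2\le p_i\le2^{-k}\eta_k^2$.

We use the class from the Borisov--Durst theorem (see \cite{Dud}). Let $A=(0,\infty)$. For finite $E\subset\{1,2,\dots\}$, let $f_E$ be the indicator that the core is a single entry belonging to $E$, and let $\mc F$ consist of these functionals. Our field will have $\nu_\vn=(p_i)$ for all $\vn$. Then (Lin), (Cov) and (Con) hold, with $\varrho$ the $L^2((p_i))$-distance. Splitting $\mc F$ according to $E\cap[1,2^k)$ gives $\log N_{\vn,2}(\eta_k)\le2^k$.

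Fix an integer $M$, and let $c_M=\sum_{k\ge M}\eta_k^2\ell_k^dw(\ell_k)$, so that $c_M\to0$. Choose a finite set $J$ of levels, all at least $M$, whose gain is at least $M$. Let $I$ be the set of integers with level in $J$. Put $a_i=\ell_k$ if $i$ has level $k\in J$, and $a_i=1$ if $i\notin I$. Let $L=\prod_{k\in J}\ell_k$, and consider $\vn$ so large that $\rho L^d\le1$.

Tile $\ZZ^d$ by cubes of side $L$, with a uniform random shift. Independently in each tile, select the integer $i$ with probability $\rho p_i(L/a_i)^d$, and select nothing with the remaining probability. If $i$ is selected, divide the tile into cubes of side $a_i$ and write $i$ at all sites of one of them, chosen uniformly. Write $0$ everywhere else. This defines a stationary field $(U_j)$ with $\PP(U_j=i\mid\text{shift})=\rho p_i$.

Choose an independent uniform position in $B_0$. Place $U_j$ at the corresponding position of $B_j$, and zeros at the other sites. The resulting field $(X_{\vn,t})$ is stationary, has $\PP(X_{\vn,0}\in A)=v_\vn$, and has cores $Y_j=U_j$.

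To construct $Y^*$, keep the shift and resample the tile containing $0$. Since $Y_0$ is independent of the shift, $Y^*$ is independent of $Y_0$. A disagreement at $h$ requires that $h$ lie in this tile and that $Y_h\ne0$ or $Y_h^*\ne0$. Hence $\gamma_\vn(h)\le\sum_ip_i\1\{|h|<a_i\}+\rho\1\{|h|<L\}$, and
\begin{equation}\label{ex1}
\limsup_\vn\sum_{h\ne0}w(|h|)\gamma_\vn(h)\le2^dc_M .
\end{equation}

Given the shift, the vector $(Z_\vn(f_{\{i\}}))_{i\in I}$ is a sum of independent contributions of the tiles, each of size $O(\lambda^{-1/2})$. A tile contained in $D$ contributes variances $\lambda^{-1}\rho p_iL^da_i^d(1+o(1))$ and covariances $O(\rho^2/\lambda)$. The $o(\#D)$ boundary tiles are negligible. So the vector converges in law to independent centered normal variables with variances $p_ia_i^d$. The sum of their absolute values has mean at least $M/\sqrt\pi>M/2$ and variance at most $c_M$. Since $\sup_{\mc F}|Z_\vn|\ge\frac12\sum_{i\in I}|Z_\vn(f_{\{i\}})|$, Chebyshev's inequality gives
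\begin{equation}\label{ex2}
\limsup_\vn\PP\Big(\sup_{\mc F}|Z_\vn|\le M/8\Big)\le16c_M/M^2 .
\end{equation}

Now let $M=M_\vn\to\infty$ slowly enough, using $J=\emptyset$ for the finitely many initial $\vn$. By \eqref{ex1} and \eqref{ex2}, $\sum_{h\ne0}w(|h|)\gamma_\vn(h)\to0$ and $\sup_{\mc F}|Z_\vn|\to\infty$ in probability. Condition \eqref{T} holds by Theorem \ref{main}(c). Finally, take the countably many fields $(X_{\vn,t})_t$ independent, and encode the sequence $(X_{\vn,t})_\vn$ in one positive number $X_t$ by a Borel isomorphism. Then $X$ is stationary and $X_{\vn,t}=L_\vn(X_t)$, where $L_\vn$ is the decoding map.
\end{proof}

\begin{cor}\label{tests}\leavevmode
\begin{enumerate}
\item[(i)] For polynomial bracketing numbers, that is, $\eta_k=2^{1-2^k}$, \textup{(Bal)} holds if and only if $\int_1^\infty dx/(xw(x))<\infty$.
\item[(ii)] For entropy $O(\epsilon^{-2\kappa})$ with $0<\kappa<1$, that is, $\eta_k=2^{-k/(2\kappa)}$, and for $w(x)=(1\vee x)^\alpha$, \textup{(Bal)} holds if and only if $\alpha>d\kappa/(1-\kappa)$.
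\item[(iii)] The exponent $2d/(p-2)$ in \eqref{Lpcond} cannot be lowered.
\end{enumerate}
\end{cor}

\begin{proof}
Write $y_k=2^{k/2}\eta_k\ell_k^{d/2}$. The gain is $\sum_ky_k$ and the cost is $\sum_k2^{-k}y_k^2w(\ell_k)$.

(i) By condensation, for every $b>0$ the series $\sum_k2^k/w(\eta_k^{-b})$ converges exactly when the integral does. Suppose that it converges and that the cost is finite. The indices with $\ell_k^d\le1/\eta_k$ contribute at most $\sum_k2^{k/2}\eta_k^{1/2}<\infty$ to the gain. The others contribute a finite amount by the Cauchy--Schwarz inequality.

If the integral diverges, put $a_k=2^k/w(\eta_k^{-2})$ and choose $\ell_k$ so that $y_k=a_k/(a_0+\dots+a_k)$. Then $\ell_k\le\eta_k^{-2}$, so the cost is at most $\sum_ky_k^2/a_k$. By the Abel--Dini theorem this series converges, while $\sum_ky_k=\infty$.

(ii) Terms with $\ell_k<1$ do not affect convergence. So the cost is finite exactly when
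\[
\sum_ky_k^{2+2\alpha/d}\,2^{k(\alpha(1-\kappa)/(d\kappa)-1)}<\infty .
\]
If $\alpha>d\kappa/(1-\kappa)$, this forces $y_k$ to decay geometrically. Otherwise take $y_k=1/(k+1)$.

(iii) Let $0<\alpha<2d/(p-2)$ and $\kappa=\alpha/(d+\alpha)$. Then (Bal) fails by (ii), and $p\kappa<2$. In the example of Theorem \ref{sharp}(b) the widths are indicators, so $\log N_{\vn,p}(\epsilon)=O(\epsilon^{-p\kappa})$ and the integral in \eqref{Lpcond} is finite.
\end{proof}

\section{Asymptotic behavior for absolutely regular and max-stable fields}\label{appli}

We construct the coupling for two families of models. In the first, the limit contains the covariances between different blocks, so that \eqref{T} fails in general. In the second we verify \eqref{T} and obtain uniform convergence.

Let $\beta_\vn(k)$ be the total variation distance between the law of $(Y_0,(Y_h)_{|h|\ge k})$ and the product of its two marginals. If $\beta_\vn(k)\to0$ as $k\to\infty$, the coupling can be chosen so that
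\begin{equation}\label{beta}
\gamma_\vn(h)\le\beta_\vn(|h|)/\rho .
\end{equation}
To see this, recall Goldstein's theorem \cite{Gol}. Two random sequences in a standard Borel space can be coupled so that, simultaneously for all $k$, the probability that they differ at some index $l\ge k$ equals the total variation distance between the laws of their tails from $k$ on. Apply it to
\[
U_k=(Y_0,(Y_h)_{|h|=k}),\qquad U_k'=(Y_0',(Y^*_h)_{|h|=k}),\qquad k\ge0,
\]
where $Y_0'$ and $Y^*$ are copies of $Y_0$ and $Y$ that are independent of each other. Since $\beta_\vn(k)\to0$, the coupling has $Y_0'=Y_0$ almost surely, and \eqref{beta} follows.

For blocks of one site we obtain the $L^p$ form of the theorem of \cite{DMR} in every dimension. The rate is the one that Dedecker's theorem \cite{Ded} imposes, on strong mixing coefficients, for a single function in $L^p$.

\begin{prop}[Bracketing CLT for absolutely regular fields]
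Let $X$ be stationary and ergodic with marginal law $P$. Let $\beta(k)$ be the coefficient of absolute regularity between $X_0$ and $(X_h)_{|h|\ge k}$. Let $p>2$, and let $\mc F\subset L^p(P)$ have bracketing numbers $N_p(\epsilon)$ in $L^p(P)$. Suppose that
\[
\sum_{k\ge1}k^{\frac{dp}{p-2}-1}\beta(k)<\infty,\qquad\int_0^1\sqrt{\log N_p(\epsilon)}\,d\epsilon<\infty .
\]
Then the process $(n_1\cdots n_d)^{-1/2}\sum_{t}(f(X_t)-Pf)$, where $t$ ranges over $\prod_i\{1,\dots,n_i\}$, converges weakly in $\ell^\infty(\mc F)$ to a tight centered Gaussian process with covariance $\sum_h\Cov(f(X_0),g(X_h))$.
\end{prop}

\begin{proof}
After appending a constant coordinate we may assume $X_t\ne0$. Declare all nonzero values relevant, and take $r_i=1$ and $L_\vn$ the identity. Then $\rho=1$ and $\nu_\vn=P$. A finite family of brackets provides an envelope in $L^p(P)$, and (Con) holds for the $L^2(P)$-distance. By \eqref{beta}, Remark \ref{Lp} applies. The mean ergodic theorem gives $V_{\vn,q}(f,g)\to\sum_{|h|\le q}\Cov(f(X_0),g(X_h))$ in $L^1$. The full series converges absolutely by \eqref{stein}, \eqref{HL} and (Env). Thus (Var) holds, and Theorem \ref{main}(b) applies.
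\end{proof}

Now let $X$ be a stationary max-stable field with unit Fr\'echet margins. It is the pointwise maximum of the points of a Poisson process on $[0,\infty)^{\ZZ^d}\setminus\{0\}$, whose intensity $\mu$ is shift invariant and homogeneous of order $-1$. Write $\mc E(\zeta)=\{t:\zeta(t)>1\}$, so that $\mu(0\in\mc E)=1$. The \textbf{extremogram} of $X$ is
\[
\chi(z)=\lim_{u\to\infty}\PP(X_z>u\mid X_0>u)=\mu(0\in\mc E,\ z\in\mc E).
\]
If $\chi$ is summable, then $\mc E$ is finite $\mu$-almost everywhere. When $\mc E(\zeta)$ is finite and nonempty, let $t_*(\zeta)$ be its lexicographically first point, and let $\hat\zeta$ be the core of $\zeta\1\{\zeta>1\}$ for the relevance set $A=(1,\infty)$. The \textbf{cluster measure} is $\nu=\mu(\hat\zeta\in\cdot\,,\ t_*(\zeta)=0)$. For thresholds $u=u_\vn\ge1$ we observe $X_{\vn,t}=u^{-1}X_t\1\{X_t>u\}$.

\begin{prop}[Uniform CLT for clusters of max-stable fields]\label{ms}
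Assume \textup{(Bas)} with $\tau=0$ and $\min_ir_i\to\infty$. Suppose that one of the following holds.
\begin{enumerate}
\item[1.] For some $p>2$ and $0<a<1/p$, we have $\sum_z|z|^{2d/(p-2)}\chi(z)<\infty$, every $f\in\mc F$ satisfies $|f(y)|\le(\max y)^a$, and the integral in \eqref{Lpcond} is finite.
\item[2.] For some $(w,\eta)$ satisfying \textup{(Bal)}, we have $\sum_zw(|z|)\chi(z)<\infty$, every $f\in\mc F$ satisfies $|f|\le1$, and $\sup_{\vn,k}2^{-k}\log N_{\vn,2}(\eta_k)<\infty$.
\end{enumerate}
Then $Z_\vn$ converges weakly in $\ell^\infty(\mc F)$ to a tight centered Gaussian process with covariance $\nu(fg)$.
\end{prop}

\begin{proof}
The field $X/u$ is the maximum of a Poisson process with intensity $\mu/u$. The core $Y_0$ depends only on the points $\zeta$ for which $\mc E(\zeta)$ meets $B_0$. Following an idea of Dombry and Eyi-Minko \cite{DE}, define $Y^*$ by replacing these points with an independent copy. Then $Y_h\ne Y_h^*$ only if $\mc E(\zeta)$ meets $B_h$ for some removed or inserted point. Put $r=r_1\cdots r_d$. Since $v_\vn=1-e^{-1/u}\ge1/(2u)$,
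\[
\gamma_\vn(h)\le\frac4r\sum_{s\in B_0,\ t\in B_h}\chi(t-s).
\]
In case 1 set $w(x)=(1\vee x)^{2d/(p-2)}$. We have $|h|\le|t-s|$ in the last sum. So in both cases, by dominated convergence,
\begin{equation}\label{msg}
\sum_{h\ne0}w(|h|)\gamma_\vn(h)\le\frac4r\sum_{s\in B_0,\ t\notin B_0}w(|t-s|)\chi(t-s)\le4\sum_zw(|z|)\chi(z)\Big(1\wedge\sum_i\frac{|z_i|}{r_i}\Big)\longrightarrow0 .
\end{equation}
Also $\nu_\vn(\max y>x)\le2/x$, so in case 1 the $p$th power of the envelope $F(y)=(\max y)^a$ is uniformly integrable. In case 2 we take $F(y)=\1\{y\ne0\}$.

Next we show that $\nu_\vn\to\nu$ in total variation. Let $g$ be a cluster functional with $|g|\le1$, and let $\hat\zeta_0$ be the core of the restriction of $\zeta\1\{\zeta>1\}$ to $B_0$. The number of points for which $\mc E$ meets $B_0$ is Poisson with mean at most $r/u\le2\rho$. Hence, uniformly in $g$,
\[
\EE g(Y_0)=u^{-1}\int g(\hat\zeta_0)\,d\mu+O(\rho^2).
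\]
We have $g(\hat\zeta_0)=g(\hat\zeta)\1\{t_*(\zeta)\in B_0\}$ unless $\mc E$ meets both $B_0$ and its complement. By \eqref{msg}, this exceptional set has $\mu$-measure $o(r)$. Shift invariance gives $\int g(\hat\zeta)\1\{t_*(\zeta)\in B_0\}\,d\mu=r\nu(g)$. Since $uv_\vn\to1$ and $\rho\to0$, the claim follows.

Together with the uniform integrability of $F^2$, this gives $\nu_\vn(fg)\to\nu(fg)$ uniformly in $f,g\in\mc F$. Hence (Cov) holds with $c_0(f,g)=\nu(fg)$. Condition (Con) holds for the $L^2(\nu)$-distance, total boundedness being inherited from the bounds on the bracketing numbers. Now (Env) and (Ent) follow from \eqref{msg}, by Remark \ref{Lp} in case 1 and by Theorem \ref{sharp}(a) in case 2. Finally, $\gamma_\vn(h)\to0$ for each $h\ne0$. With (Dep) and uniform integrability this yields $R_{\vn,0}(F)\to0$. Parts (b) and (c) of Theorem \ref{main} finish the proof.
\end{proof}

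\begin{rmk}
Proposition \ref{ms} requires no continuity of the functionals. Let $G$ be any finite vector of measurable cluster statistics, such as the size, the diameter, the maximum and the total excess. The indicators $\1\{y\ne0,\ G(y)\le x\}$ have polynomial bracketing numbers, uniformly over all measures of mass at most $1$. By Corollary \ref{tests}(i), their empirical process converges uniformly in $x$ as soon as $\sum_z\chi(z)\log^{1+\epsilon}(2+|z|)<\infty$ for some $\epsilon>0$. In particular $\chi(z)=O(|z|^{-b})$ with $b>d$ suffices. For comparison, the mixing approach of \cite{DE} assumes $b>2d$ for single statistics at a fixed level.
\end{rmk}

\end{document}
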